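\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf State Estimation with Multiple Noisy Sensor Nodes without Common Initialization: A $\log\log$ Data-Rate Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state of a continuous-time plant is to be estimated from multiple noisy sensor nodes over a slotted digital network. Designs based on observer copies commonly assume that all copies start from the same memory. We determine the cost of removing this assumption for deterministic time- and event-triggered schemes, even when the remote observer may transmit. Convergence is required uniformly over bounded initial errors. If the plant is linear with an exponentially unstable mode, or has positive topological entropy on a compact invariant set, no finite bit rate gives convergence to zero. For observable linear plants with bounded noise, convergence at exponential rate $\sigma$ down to an offset $\eps$ costs $c\ln\ln(1/\eps)$ nats per unit time as $\eps\to0$, where $c$ is determined explicitly by $\sigma$ and the spectrum. Every larger coefficient is attained for a suitable slot length and overshoot, and no smaller one is. The optimal order is also $\ln\ln(1/\eps)$ for nonlinear plants on a compact invariant set that have a solution of positive mean speed and are Lipschitz observable from finitely many samples.
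\end{abstract}

\section{Introduction}
A sensor can save communication by sending only what its receiver cannot predict. To do so, it has to know what the receiver believes. In event-triggered state estimation, this is often arranged by running a copy of the remote observer in each sensor node. Scheres, Chong, Postoyan and Heemels \cite{Scheres} use this architecture for nonlinear plants with multiple noisy sensors. They obtain input-to-state stability (ISS) of the estimation error together with positive minimum inter-event times. Their Assumption 1 requires all copies to be initialized identically, and they leave its relaxation open. The question matters beyond start-up, since one undetected packet loss or memory fault creates a new initial condition in which the copies disagree.

For linear plants, Trimpe \cite{Trimpe} bounds the disagreement either under a condition that needs open-loop stability or by periodically exchanging complete estimates. The nonlinear design in \cite{Petri} avoids copies and guarantees practical stability. These works, like \cite{Scheres}, let a packet carry exact real numbers, which hides the cost of restoring agreement.

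That cost is also absent from the classical data-rate theorems \cite{Tatikonda,Savkin,Liberzon,Kawan}. They show that finite rates suffice, even for exponential convergence to zero, but the coder and the decoder start from common data. The same holds for the recent ISS design in \cite{Zamani}. Kameneva and Ne\v{s}i\'c \cite{Kameneva} do obtain exponential stability despite mismatched initializations. Their setting is feedback control, where the decoder acts on the plant. In estimation, a wrong decoder leaves no trace in the measurements.

In this context, we study the least rate at which arbitrarily initialized nodes can estimate the state. We consider all deterministic schemes on a slotted network, with unrestricted memory and two-way communication, and require convergence uniformly over bounded initial errors. We obtain three results.
\begin{enumerate}[(i)]
\item For exponentially unstable linear plants, and for plants with positive entropy on a compact invariant set, convergence to zero is impossible at any finite rate, however slow the required decay. Hence, for these plants, ISS and finite packets cannot be combined once the common initialization is dropped.
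\item For observable linear plants, exponential convergence down to an offset $\eps$ costs $c\ln\ln(1/\eps)$, and we determine the optimal coefficient $c$. It is not a sum over the modes. Coding across modes with different growth rates is strictly cheaper, so that sensors can benefit from hearing each other.
\item For nonlinear plants on compact sets that keep moving and are observable from finitely many samples, the optimal order is again $\ln\ln(1/\eps)$.
\end{enumerate}
For comparison, periodically exchanging estimates of precision $\eps$ costs order $\ln(1/\eps)$.

The closest earlier results come from video-on-demand. Harmonic broadcasting \cite{Juhn} serves receivers that join at arbitrary times, with a bandwidth that is logarithmic in the length of the file, and Engebretsen and Sudan \cite{Engebretsen} proved its optimality. This corresponds to a constant state whose digits form the file, and our use of many time scales builds on it. Here the digits drift at a different speed in each mode, no sensor needs to observe the whole state, and a node does not know when its memory became valid. Recovery after erasure bursts for Markov sources is studied in \cite{Etezadi}. Convergence from arbitrary memories is self-stabilization in the sense of \cite{Dijkstra}.

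\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, information is measured in nats, and $\ln^+:=\max\{\ln,0\}$. The Euclidean norm is $|\cdot|$, and $\|\nu\|_\infty:=\sup_t|\nu(t)|$. Floors and residues of vectors are taken componentwise. For $\alpha\in\R$, let
\[
[y]_\alpha:=\big\lfloor 2^{\lfloor\alpha/\ln2\rfloor}y\big\rfloor .
\]
This is the label of a cube with side in $[e^{-\alpha},2e^{-\alpha})$. It determines $[y]_{\alpha'}$ for all $\alpha'\leq\alpha$. For a sequence $(M_k)$ and reals $s\leq t$, we write $M_{[s,t)}:=(M_k)_{s\leq k<t}$.

\subsection{Entropy and probability}
Shannon entropy and mutual information are denoted by $H$ and $I$. We use three standard facts.

(F1) Let $Y$ be uniform on an ellipsoid $\mathcal E$, and fix a rectangular grid with cell volume $V$. As the shortest axis of $\mathcal E$ tends to infinity, the cell containing $Y$ has entropy $\ln(\operatorname{vol}\mathcal E/V)+o(1)$, and the position of $Y$ in its cell becomes uniform. Indeed, the cells that meet the boundary of $\mathcal E$ have vanishing relative volume.

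(F2) Let a continuous map $\varphi$ of a compact metric space have positive topological entropy. Then it has an invariant probability measure with the following property \cite[Ch.~8]{Walters}. For each finite Borel partition of sufficiently small diameter, there is $h_*>0$ such that itineraries of length $\tau$ have entropy at least $h_*\tau$, for all $\tau$.

(F3) Let finitely many events $B$ be functions of independent random variables. Suppose that numbers $x_B\in[0,1)$ satisfy $\mathbb P(B)\leq x_B\prod(1-x_{B'})$, where $B'$ ranges over the other events that share a variable with $B$. Then, with positive probability, none of the events occurs. This is the Lov\'asz local lemma \cite[Ch.~5]{Alon}.

\section{Problem formulation}\label{sec:problem}
As in \cite{Scheres}, the plant is
\begin{equation}\label{eq:plant}
\dot x=f_p(x,v),\qquad \widetilde y_j=h_{p,j}(x)+w_j,\quad j=1,\ldots,N,
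\end{equation}
with $x\in\X\subseteq\R^n$ and $\nu:=(v,w_1,\ldots,w_N)$. The maps $f_p$ and $h_p:=(h_{p,1},\ldots,h_{p,N})$ are locally Lipschitz, and $h_p$ takes values in $\R^{n_y}$. The flow for $v=0$ is $\varphi^t$. We treat two cases.
\begin{itemize}
\item[(L)] $\X=\R^n$, $f_p(x,v)=Ax+v$ and $h_{p,j}(x)=C_jx$. The matrix $C$ stacks the $C_j$.
\item[(N)] $\X$ is compact and forward invariant under $\varphi^t$. For $v\neq0$, we consider the solutions that remain in $\X$.
\end{itemize}

Nodes $1,\ldots,N$ are the sensors. Node $0$ is the remote observer, which measures nothing. A \emph{scheme} has a slot length $h>0$, and each node has a memory $z_j$ in an arbitrary measurable space. In slot $k$, node $j$ broadcasts a message that depends on $z_j(k)$ and on its own measurement over $[kh,(k+1)h]$. Silence is one of the messages. The tuple $M_k$ of all messages lies in a countable set. The next memory $z_j(k+1)$ depends on the same local data and on $M_k$. The estimate $\chi_0(k)$ of $x(kh)$ is a function of $z_0(k)$. All maps are deterministic, measurable and time-invariant. Observer copies, timers and dynamic trigger variables are thus part of the memories.

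Each node has an error measure $d_j(z_j,x)\geq0$, which the designer may choose. We only require that $d_0\geq|\chi_0-x|$ and that $d_0$ is $1$-Lipschitz in $x$. For instance, $d_j$ can be the error of a local estimate plus the size of auxiliary variables, and $d_j\equiv0$ is allowed for sensors. Fix any $\Delta>0$. A run is \emph{admissible} if $x(0)\in\X$ and $d_j(z_j(0),x(0))\leq\Delta$ for all $j$. Admissible memories must exist for every $x(0)\in\X$, as measurable functions of $x(0)$. Admissibility constrains each node separately, so the memories need not agree.

\begin{defn}\label{def:sync}
Let $\beta:\R_{\geq0}\to\R_{>0}$ be nonincreasing with limit zero, and let $\eps\geq0$. A scheme is \emph{$(\beta,\eps)$-self-synchronizing} if all admissible runs with $\nu=0$ satisfy
\begin{equation}\label{eq:sync}
\max_jd_j(z_j(k),x(kh))\leq\beta(kh)+\eps,\qquad k\geq0.
\end{equation}
It has \emph{gain} $\gamma\in\mathcal K$ if \eqref{eq:sync}, with $\gamma(\|\nu\|_\infty)$ added on the right, holds for all admissible runs with $\|\nu\|_\infty\leq\Delta$.
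\end{defn}

An ISS estimate for $\max_jd_j$ that is valid for all initial memories implies \eqref{eq:sync} with $\eps=0$. A practical ISS estimate implies it with $\eps$ equal to its offset.

Message tuples have lengths $\ell(M)$ that satisfy Kraft's inequality $\sum_Me^{-\ell(M)}\leq1$. The \emph{rate} of a scheme is
\begin{equation}\label{eq:rate}
R:=\limsup_{T\to\infty}\frac1{Th}\sup\sum_{k<T}\ell(M_k),
\end{equation}
where the supremum is over admissible runs with $\nu=0$. Variable lengths let event-triggered schemes profit from silence. Any scheme with boundedly many packets of bounded size per slot has finite rate under a fixed-length code. Our own designs use fixed lengths, so their rates also apply to noisy runs.

The objective is to find the least rate of a $(\beta,\eps)$-self-synchronizing scheme.

\section{Proposed solution structure}\label{sec:structure}
We describe the scheme for case (L). Its parameters are selected in Appendix~B. Let $\Phi:=e^{Ah}$. Let $E$ be an $A$-invariant subspace that contains the modes which decay too slowly or not at all, and let $\Pi$ be the spectral projection onto $E$. Every node stores an estimate $\chi_j$, and $d_j:=|\chi_j-x|$.

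Sensor $j$ broadcasts the rounded innovation
\[
\iota_j(k):=\operatorname{fl}\big(\widetilde y_j(kh)-C_j\chi_j(k)\big)
\]
whenever it is nonzero. Here $\operatorname{fl}$ is a logarithmic quantizer, cf.\ \cite{Elia}. It rounds each component towards zero to the set $\{0\}\cup\{\pm\eps_1(1+\vartheta)^l:0\leq l\leq J\}$. All nodes compute the same correction $u(k):=L(\iota_1(k),\ldots,\iota_N(k))$.

Node $1$ serves as the reference, with
\begin{equation}\label{eq:leader}
\chi_1(k+1)=\Phi\chi_1(k)+u(k).
\end{equation}
It keeps a counter $p$ that increases by one modulo $P$ in each slot. In every slot it broadcasts $p$ and the checksum $\Gamma_p(\Pi\chi_1(k))$, where
\begin{equation}\label{eq:checksum}
\Gamma_p(\zeta):=\Big(\lfloor\zeta\rfloor\bmod Q_0,\ \big(\lfloor Q\langle a_{p,l},\zeta\rangle\rfloor\bmod Q\big)_{l=0}^{\bar l}\Big).
\end{equation}
The fixed vectors $a_{p,l}\in E$ probe finer scales as the level $l$ increases. Modular quantization of random projections is also used in \cite{Boufounos}.

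Each node $j\neq1$ stores the previous $P-1$ message tuples, which are arbitrary at start-up. It finds the integer point nearest to $\Pi\chi_j(k)$ that has the broadcast residues modulo $Q_0$. The \emph{candidates} are all $\zeta\in E$ whose floor is this point. A candidate is propagated backwards by
\[
\zeta_0:=\zeta,\qquad\zeta_{b+1}:=\Phi^{-1}\big(\zeta_b-\Pi u(k-b-1)\big).
\]
Its \emph{score} is the largest $\tau\leq P$ such that $\zeta_b$ reproduces the recorded checksum of slot $k-b$ for all $b<\tau$. The node picks a candidate of maximal score, by a fixed rule that depends only on the integer point and the messages. It then sets
\begin{equation}\label{eq:follower}
\chi_j(k+1)=\Phi\big(\zeta+(I-\Pi)\chi_j(k)\big)+u(k).
\end{equation}
The remote observer never transmits.

\section{Error model}\label{sec:model}
Let $e(k):=\chi_1(k)-x(kh)$ be the reference error and $\delta_j:=\chi_j-\chi_1$ the disagreement. By \eqref{eq:leader} and \eqref{eq:follower},
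\begin{equation}\label{eq:mismatch}
\delta_j(k+1)=\Phi\big(\zeta-\Pi\chi_1(k)\big)+\Phi(I-\Pi)\delta_j(k)
\end{equation}
for $j\neq1$. The correction cancels, which will let us bound the disagreement independently of the noise. The reference error satisfies
\begin{equation}\label{eq:error}
e(k+1)=(\Phi-LC)e(k)+L\pi(k)-\bar v(k).
\end{equation}
Here $\bar v(k):=\int_0^he^{A(h-t)}v(kh+t)\,dt$, and the $j$-th block of $\pi(k)$ is $w_j(kh)-C_j\delta_j(k)$ plus the rounding error of sensor $j$.

\section{Design and analysis}\label{sec:design}
We first define the optimal coefficient. Given $\sigma>0$, let $\lambda_1>\dots>\lambda_r$ be the distinct real parts of eigenvalues of $A$ that exceed $-\sigma$. Let $E_i$ be the corresponding real spectral subspaces, $n_i:=\dim E_i$ and $E:=\bigoplus_iE_i$. Put
\[
c_i:=\Big(\int_0^1\frac{dq}{\sigma+\lambda_iq}\Big)^{-1}=\frac{\lambda_i}{\ln(1+\lambda_i/\sigma)},
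\]
with $c_i=\sigma$ if $\lambda_i=0$. If $r=0$, we set $c(A,\sigma):=0$.

\begin{proposition}\label{prop:c}
If $r\geq1$, there are a unique $c=c(A,\sigma)>0$ and unique $0=q_0<\dots<q_r=1$ such that
\begin{equation}\label{eq:c}
c\int_{q_{i-1}}^{q_i}\frac{dq}{\sigma+\lambda_iq}=n_i,\qquad i=1,\ldots,r.
\end{equation}
There are weights $\omega_i>0$ such that the maximum in
\[
\psi(q):=\max_i\frac{\omega_i}{\sigma+\lambda_iq}
\]
is attained by $i$ on $[q_{i-1},q_i]$, and therefore
\begin{equation}\label{eq:dual}
c\int_0^1\psi(q)\,dq=\sum_in_i\omega_i.
\end{equation}
Moreover, $c\leq\sum_in_ic_i$, with equality if and only if $r=1$. For every $r\geq0$, $\limsup_{\sigma'\downarrow\sigma}c(A,\sigma')\leq c(A,\sigma)$.
\end{proposition}
\begin{proof}
Start at $q=0$ and, for $i=1,\ldots,r$ in turn, follow $\dot q=\sigma+\lambda_i\min\{q,1\}$ for a time $n_i/c$. The endpoint increases continuously and strictly from $0$ to $\infty$ with $1/c$. It equals $1$ for exactly one $c$, which gives \eqref{eq:c}.

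Let $\psi_i(q):=\omega_i/(\sigma+\lambda_iq)$, and choose the weights so that $\psi_i(q_i)=\psi_{i+1}(q_i)$. Each ratio $\psi_{i+1}/\psi_i$ is strictly increasing, so $\psi=\psi_i$ on $[q_{i-1},q_i]$. Next, $\psi\sum_in_ic_i\geq\sum_in_ic_i\psi_i$, strictly almost everywhere if $r>1$. Integration and \eqref{eq:dual} give the comparison with $\sum_in_ic_i$.

Finally, let $\tilde c>c(A,\sigma)$. With $\tilde c$ in place of $c$, the endpoint is below $1$, and it stays bounded away from $1$ for $\sigma'$ close to $\sigma$. The only real part that can enter for such $\sigma'>\sigma$ is $-\sigma$. Since $\int_q^1ds/(\sigma'-\sigma s)\to\infty$ as $\sigma'\downarrow\sigma$ for each $q<1$, the additional stage does not reach $1$ either. Thus $c(A,\sigma')<\tilde c$.
\end{proof}

The next property underlies all lower bounds. It says that the messages in \emph{every} late time window must identify the state, even in runs where nothing has gone wrong. The proof is the rectangle argument of communication complexity \cite{Kushilevitz}.

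\begin{proposition}\label{prop:window}
Consider a $(\beta,\eps)$-self-synchronizing scheme with $\eps\leq\Delta/4$, and an integer $s_0$ with $\beta(s_0h)\leq\Delta/4$. Let $t\geq s\geq s_0$ be integers. If two admissible runs with $\nu=0$ satisfy $|x(sh)-x'(sh)|\leq\Delta/2$ and $M_{[s,t)}=M'_{[s,t)}$, then
\[
|x(th)-x'(th)|\leq2\beta((t-s)h)+2\eps.
\]
\end{proposition}
\begin{proof}
Start a third run from the state $x(sh)$, the sensor memories $z_j(s)$ and the remote memory $z_0'(s)$. It is admissible by \eqref{eq:sync} and the Lipschitz property of $d_0$. By induction over its first $t-s$ slots, its sensors behave as in the first run and its remote observer behaves as in the second, because all three runs have the same messages. Hence $|\chi_0'(t)-x(th)|\leq\beta((t-s)h)+\eps$. The second run gives $|\chi_0'(t)-x'(th)|\leq\beta(th)+\eps$.
\end{proof}

The main results follow. Their proofs are in the appendix.

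\begin{theorem}\label{thm:linear}
Consider case (L), let $\sigma>0$ and let $c:=c(A,\sigma)$.
\begin{enumerate}[(i)]
\item For all $c_-<c$ and $h,K>0$, the following holds for all sufficiently small $\eps>0$. Every $(Ke^{-\sigma t},\eps)$-self-synchronizing scheme with slot length $h$ has
\[
R\geq c_-\ln\ln(1/\eps).
\]
\item Let $(A,C)$ be observable. For every $c_+>c$, there are $h,K>0$ and a linear $\gamma$ such that the following holds for all sufficiently small $\eps>0$. The scheme of Section~\ref{sec:structure} can be designed to be $(Ke^{-\sigma t},\eps)$-self-synchronizing with gain $\gamma$ and
\[
R\leq c_+\ln\ln(1/\eps).
\]
\end{enumerate}
\end{theorem}

For unstable or chaotic plants, slower convergence does not remove the need for an offset.

\begin{theorem}\label{thm:impossible}
Suppose that (L) holds and $A$ has an eigenvalue with positive real part, or that (N) holds and the flow has positive topological entropy on $\X$. Then no scheme of finite rate is $(\beta,0)$-self-synchronizing, for any $\beta$.
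\end{theorem}

For nonlinear plants we use the following conditions.

\begin{assumption}\label{ass:speed}
Some solution in $\X$ with $v=0$ satisfies $\limsup_{T\to\infty}T^{-1}\int_0^T|\dot x(t)|\,dt>0$.
\end{assumption}

Any nonconstant periodic solution has this property.

\begin{assumption}\label{ass:obs}
There are finitely many times $t_i\geq0$ such that $x\mapsto(h_p(\varphi^{t_i}(x)))_i$ is injective on $\X$, with a Lipschitz inverse.
\end{assumption}

\begin{theorem}\label{thm:nonlinear}
Consider case (N).
\begin{enumerate}[(i)]
\item Let Assumption~\ref{ass:speed} hold. For all $\beta$, $h$ and $\eta\in(0,1)$ there is $K_0$ such that, for all $\eps\in[0,\Delta/4]$, every $(\beta,\eps)$-self-synchronizing scheme with slot length $h$ has
\begin{equation}\label{eq:integral}
R\geq(1-\eta)\int_1^\infty\ln^+\!\Big(\frac1{\beta(t)+\eps}\Big)\frac{dt}{t^2}-K_0.
\end{equation}
For $\beta(t)=Ke^{-\sigma t}$, this gives $R\geq(\sigma-o(1))\ln\ln(1/\eps)$.
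\item Let Assumption~\ref{ass:obs} hold and let $\sigma>0$. There are $h,K,K_0>0$ and a H\"older $\gamma\in\mathcal K$ such that, for all sufficiently small $\eps>0$, some $(Ke^{-\sigma t},\eps)$-self-synchronizing scheme with slot length $h$ and gain $\gamma$ has $R\leq K_0\ln\ln(1/\eps)$.
\end{enumerate}
\end{theorem}

The strict inequality in Proposition~\ref{prop:c} gives a quantitative reason for equipping the sensors with receivers, as is done in \cite{Scheres}.

\begin{corollary}\label{crl:rx}
Let $A=\diag(\lambda_1,\ldots,\lambda_N)$ with $N\geq2$ and distinct $\lambda_j>-\sigma$, and let $C_jx=x_j$. Consider schemes in which node $0$ is silent and each sensor ignores the other nodes' messages. Suppose that the sensors' $d_j$ depend on $x$ only through $x_j$, and that $\ell$ is a sum of per-sensor lengths, each satisfying Kraft's inequality. For these schemes, Theorem~\ref{thm:linear}(i) holds with $c$ replaced by $\sum_jc_j>c$.
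\end{corollary}
\begin{proof}
Select each sensor's initial memory as a function of $x_j(0)$. Its messages then depend only on $x_j(0)$. Apply the proof of Theorem~\ref{thm:linear}(i) with the $j$-th axis in place of $E$, so that only the messages of sensor $j$ are random. For every sufficiently long horizon, this yields a value of $x_j(0)$ at which sensor $j$ has average rate at least $(c_j-o(1))\ln\ln(1/\eps)$. Use these values simultaneously.
\end{proof}

\begin{remark}
The supremum in \eqref{eq:rate} precedes the limit. Since $x(0)$ is unbounded in case (L), stable modes with real part above $-\sigma$ therefore contribute to $c$. In Theorem~\ref{thm:linear}(ii), $h$, $K$ and $\gamma$ depend on $c_+$ but not on $\eps$. The checksum vectors are obtained by an existence argument, and we make no claim about computational cost.
\end{remark}

\section{Case study}
The example in \cite{Scheres} consists of three coupled oscillators and two jointly observing sensors. Its matrix $A\in\R^{6\times6}$ is skew-symmetric, so $r=1$, $\lambda_1=0$ and $c=6\sigma$. Although this plant has zero entropy, no finite rate gives exponential convergence to zero from arbitrary admissible memories.

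Next, let $A=\diag(3,0)$ and $\sigma=1$, with one sensor per coordinate. Then \eqref{eq:c} becomes
\[
\tfrac13\big(e^{3/c}-1\big)+1/c=1,
\]
so that $c\approx2.79$ and $q_1\approx0.64$. In the proof of Theorem~\ref{thm:linear}(ii), the most recent $64\%$ of the checksums in a window resolve the unstable mode, and the older ones resolve the neutral mode. Each checksum thus serves different modes in different windows. Without receivers, Corollary~\ref{crl:rx} requires the larger coefficient $3/\ln4+1\approx3.16$.

\section{Conclusions}
We determined what a common initialization is worth in deterministic state estimation over a slotted digital network. Without it, uniform convergence to zero needs infinite rate for unstable linear plants and for compact plants of positive entropy. Exponential convergence down to an offset $\eps$ needs a rate of order $\ln\ln(1/\eps)$ for the plant classes considered, and the optimal coefficient was found for observable linear plants. The exact coefficient for nonlinear plants and the role of randomization are left open.

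\appendix
\section*{A. Lower bounds}
Throughout this part, we assume $R<\infty$ and rescale time so that $h=1$. This multiplies $R$, $\sigma$, $\lambda_i$ and $c$ by the same factor. A random $x(0)$, with admissible memories and $\nu=0$, defines a random run. By Kraft's inequality,
\begin{equation}\label{eq:kraft}
\sum_{k<T}H(M_k)\leq(R+o(1))T,
\end{equation}
uniformly in the law of $x(0)$. We take $M_k$ constant for $k<0$.

The following lemma adds up the costs of all time scales. Let $D(s,t)$, for real $s\leq t$, be finite-valued random variables such that $D(s,t)$ determines $D(s',t')$ whenever $[s',t']\subseteq[s,t]$. Let $\rho:[0,1]\to(0,1)$ be continuous. The \emph{$q$-contraction} of $[s,s+\tau]$ is its image under scaling by $\rho(q)$ about the point $s+(1-q)\tau$. In our applications, $D$ and $S$ below are given by dyadic partitions with Borel indices, so all integrands are measurable.

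\begin{lemma}\label{lem:budget}
Suppose that $S(s,\tau)$ is determined by $D(s,s+\tau)$, and that it determines the variable $D$ of every $q$-contraction of $[s,s+\tau]$. Let
\[
G(s,\tau):=I\big(M_{[s,s+\tau)};D(s,s+\tau)\mid S(s,\tau)\big).
\]
Then, for $a,T\geq0$ and $0<\tau_0<\tau_1$,
\begin{multline}\label{eq:budget}
\int_{\tau_0}^{\tau_1}\!\!\int_a^{a+T}\frac{G(s,\tau)}{\tau^2}\,ds\,d\tau\\
\leq\int_0^1\ln\frac1{\rho(q)}\,dq\sum_{a\leq k<a+T+\tau_1}H(M_k).
\end{multline}
\end{lemma}
\begin{proof}
With $s=k-(1-q)\tau$, define
\[
F_k(q,\tau):=H\big(M_k\mid M_{[s,k)},D(s,s+\tau)\big).
\]
For fixed $k$ and $q$, this is nonincreasing in $\tau$, with values in $[0,H(M_k)]$. We have $G=H(M_{[s,s+\tau)}\mid S)-H(M_{[s,s+\tau)}\mid D)$. Expand both terms by the chain rule. In the $k$-th summand of the first term, keep only the conditioning that belongs to the contraction about $k$. This gives
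\[
G(s,\tau)\leq\sum_{s\leq k<s+\tau}\big[F_k(q,\rho(q)\tau)-F_k(q,\tau)\big],
\]
where $q=(s+\tau-k)/\tau$. The brackets are nonnegative, and $ds=\tau\,dq$ for fixed $k$ and $\tau$. Hence the left side of \eqref{eq:budget} is at most
\[
\sum_{k}\int_0^1\!\!\int_{\tau_0}^{\tau_1}\big[F_k(q,\rho(q)\tau)-F_k(q,\tau)\big]\frac{d\tau}\tau\,dq,
\]
with $k$ as in \eqref{eq:budget}. The inner integral equals
\[
\int_{\rho(q)\tau_0}^{\tau_0}F_k(q,\tau)\frac{d\tau}\tau-\int_{\rho(q)\tau_1}^{\tau_1}F_k(q,\tau)\frac{d\tau}\tau,
\]
which is at most $H(M_k)\ln(1/\rho(q))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(i)]
We may assume $r\geq1$. Fix $0<\eta<1/\max\psi$ and let $\rho:=1-\eta\psi$. Put
\[
U:=\ln(1/\eps),\quad\tau_0:=\ln U,\quad\tau_1:=U/\sigma,\quad T:=\lceil U^2\rceil.
\]
Starting at $s_0$, consider any finite number of consecutive epochs of length $T':=T+\lceil\tau_1\rceil$. Let $x(0)$ be uniform on a ball in $E$, whose radius is chosen last. Write $x_i$ for the coordinates of the component in $E_i$. The constants in $O(\cdot)$ below are independent of $\eps$, the epoch and the scheme. By the Jordan form,
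\begin{equation}\label{eq:jordan}
|e^{At}y|=U^{O(1)}e^{\lambda_it}|y|,\qquad y\in E_i,\ 0\leq t\leq T',
\end{equation}
where the exponent is bounded in absolute value.

For the epoch that starts at $a$, define
\begin{align*}
\alpha_i(s,t)&:=\lambda_i(t-a)+\sigma(t-s),\\
D(s,t)&:=\big([x_i(a)]_{\alpha_i(s,t)}\big)_i,\\
S(s,\tau)&:=\big([x_i(a)]_{\alpha_i(s,s+\tau)-\eta\tau\omega_i}\big)_i.
\end{align*}
The variables $D$ are nested because $\sigma>0$ and $\sigma+\lambda_i>0$. The $q$-contraction lowers $\alpha_i$ by $\eta\psi(q)\tau(\sigma+\lambda_iq)\geq\eta\tau\omega_i$, so Lemma~\ref{lem:budget} applies. Taking $q=1$ also shows that $S(s,\tau)$ determines $D(s,s)$.

Let $s\in[a,a+T]$, $\tau\in[\tau_0,\tau_1]$ and $t:=s+\tau$. Only finitely many grids occur. By (F1), a sufficiently large radius gives
\[
H(D\mid S)=H(D)-H(S)\geq\eta\tau\sum_in_i\omega_i-O(1)
\]
for all these windows in all epochs.

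Next we bound $H(D\mid S,M_{[s,t)})$. By \eqref{eq:jordan}, $D(s,s)$ confines $x(\lceil s\rceil)$ to a set of diameter $U^{O(1)}$. Split this set into $U^{O(1)}$ pieces of diameter at most $\Delta/2$. On each piece, by Proposition~\ref{prop:window} and $\eps\leq e^{-\sigma\tau}$, the messages $M_{[s,t)}$ confine $x(\lceil t\rceil)$ to a set of diameter $O(e^{-\sigma\tau})$. By \eqref{eq:jordan}, they confine $x_i(a)$ to a set of diameter $U^{O(1)}e^{-\alpha_i(s,t)}$. Only $U^{O(1)}$ values of $D(s,t)$ remain. Therefore
\[
G(s,\tau)\geq\eta\tau\sum_in_i\omega_i-O(\ln U).
\]
Lemma~\ref{lem:budget} now gives, for each epoch,
\[
\frac1T\sum_{a\leq k<a+T'}H(M_k)\geq\frac{\eta\sum_in_i\omega_i\ln(\tau_1/\tau_0)-O(1)}{-\int_0^1\ln(1-\eta\psi(q))\,dq}.
\]
The number of epochs is arbitrary, so by \eqref{eq:kraft} the right side is a lower bound for $RT'/T$. As $\eps\to0$, we have $T'/T\to1$ and $\ln(\tau_1/\tau_0)\sim\ln U$. As $\eta\to0$, the coefficient of $\ln U$ tends to $c$ by \eqref{eq:dual}.
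\end{proof}

The next proof is a finite-horizon form of the classical fact that the remote past of a finite-entropy process carries no entropy.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
In case (N), let $x(0)$ have the invariant law from (F2) for $\varphi^1$. Take a fine grid of cubes, shifted so that its faces have measure zero. In case (L), let $x(0)$ be uniform on the unit ball of the unstable subspace, and take a grid of cubes in that subspace. In both cases, the cubes have diameter at most $\Delta/2$. Let $Z_k$ be the cube that contains $x(k)$, and let $Z_s^\tau:=(Z_{s+1},\ldots,Z_{s+\tau})$. There are $h_*,K_1>0$ such that:
\begin{enumerate}[(a)]
\item $H(Z_{k+1}\mid Z_k)\leq K_1$ for all $k$;
\item $\liminf_{s\to\infty}H(Z_s^\tau\mid Z_s)\geq h_*\tau-K_1$ for all $\tau$;
\item the upper limit, as $k\to\infty$, of the probability that $x(k)$ is within $\varrho$ of a face tends to zero with $\varrho$.
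\end{enumerate}
Item (a) holds because $\varphi^1$ is Lipschitz. In case (N), items (b) and (c) follow from (F2) and invariance. In case (L), they follow from (F1) and $H(Z_s^\tau\mid Z_s)\geq H(Z_{s+\tau})-H(Z_s)$, with $h_*$ the trace of $A$ on the unstable subspace.

Let $V_k:=(Z_k,M_k)$ and $B_k(a):=H(V_k\mid V_{[k-a,k)})$ for integers $k\geq a\geq1$. Then $B_k(a)$ is nonincreasing in $a$ and at most $K_1+H(M_k)$. By \eqref{eq:kraft} and a diagonal argument, there are horizons $T\to\infty$ along which $T^{-1}\sum_{a\leq k<T}B_k(a)$ converges for every $a$. The limits $B(a)$ are finite and decrease to some $B_\infty\geq0$. For integers $\tau,b\geq1$, the chain rule gives
\begin{align}
&\sum_{a=1}^\tau\big[B_{s+a}(a)-B_{s+a}(a+b)\big]\nonumber\\
&\quad=I\big(V_{[s+1,s+\tau+1)};V_{[s-b,s)}\mid V_s\big)\nonumber\\
&\quad\geq H(Z_s^\tau\mid Z_s)-H(M_s)-H(Z_s^\tau\mid V_{[s-b,s+1)}).\label{eq:tail}
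\end{align}

Fix $\tau$, and let $\Lambda$ be a Lipschitz constant of $f_p(\cdot,0)$ on $\X$. For $s\geq s_0+b$, Proposition~\ref{prop:window} shows that $V_{[s-b,s+1)}$ confines each of $x(s+1),\ldots,x(s+\tau)$ to a set of diameter at most $\varrho:=2e^{\Lambda\tau}\beta(b)$. For large $b$, such a set meets at most $2^n$ cubes. If it meets more than one, all its points are within $\varrho$ of a face. By (c), we can fix $b$ so that the last entropy in \eqref{eq:tail} is at most $1$ for all large $s$.

Sum \eqref{eq:tail} over $s_0+b\leq s<T-\tau$, divide by $T$ and pass to the limit. Since the brackets are nonnegative, we obtain
\[
\sum_{a=1}^\tau\big(B(a)-B_\infty\big)\geq h_*\tau-K_1-R-1.
\]
The left side is $o(\tau)$ as $\tau\to\infty$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}(i)]
Write $f:=f_p(\cdot,0)$, with Lipschitz constant $\Lambda$ on $\X$, and fix a small $\eta'>0$. A suitable weak limit of the time averages of the solution in Assumption~\ref{ass:speed} is an invariant measure that charges the invariant set $\{f\neq0\}$. One of its ergodic components for $\varphi^1$ is concentrated on this set. By Birkhoff's theorem, there are $x_*\in\X$ and $\mu>0$ such that the integers $k$ with $|f(\varphi^k(x_*))|\geq\mu$ have density at least $1-\eta'$. Call these integers good.

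Choose $\theta_0>0$ with $e^{\Lambda\theta_0}\leq3/2$ and $\theta_0\max_\X|f|\leq\Delta/2$. Let $x(0):=\varphi^{\theta_0\theta}(x_*)$, with $\theta$ uniform on $[0,1)$. Any two of these solutions stay within $\Delta/2$ of each other. By Gr\"onwall's inequality, $|f(\varphi^t(y))-f(y)|\leq|f(y)|/2$ for $t\in[0,\theta_0]$. Hence, at good times,
\begin{equation}\label{eq:phase}
|x(k)-x'(k)|\geq\mu\theta_0|\theta-\theta'|/2.
\end{equation}

Let $g_0(t):=\ln^+(1/(\beta(t)+\eps))$ and $g(\tau):=g_0(\max\{\tau-1,0\})$. Apply Lemma~\ref{lem:budget} with a constant $\rho$ and
\[
D(s,t):=[\theta]_{g(t-s)},\qquad S(s,\tau):=[\theta]_{g(\rho\tau)}.
\]
Suppose that $s\geq s_0$ and $\lceil s+\tau\rceil$ is good. By Proposition~\ref{prop:window} and \eqref{eq:phase}, the messages $M_{[s,s+\tau)}$ leave at most $2+4/(\mu\theta_0)$ values of $D(s,s+\tau)$. Thus $G(s,\tau)\geq g(\tau)-g(\rho\tau)-K_1$, with $K_1$ independent of $\eps$ and the scheme. For the other windows, $G\geq0$. Taking $a=s_0$, $\tau_0=1$ and $T\to\infty$ gives
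\begin{align*}
R\ln\frac1\rho+K_1&\geq(1-\eta')\int_1^{\tau_1}\frac{g(\tau)-g(\rho\tau)}{\tau^2}\,d\tau\\
&\geq(1-\eta')(1-\rho)\int_1^{\tau_1}\frac{g(\tau)}{\tau^2}\,d\tau-g(1).
\end{align*}
Let $\tau_1\to\infty$, so that the last integral becomes $\int_0^\infty g_0(t)(t+1)^{-2}dt$. We have $(1-\rho)/\ln(1/\rho)\to1$ as $\rho\to1$, and $t^2/(t+1)^2\to1$ as $t\to\infty$. On bounded intervals, $g_0\leq\ln^+(1/\beta)$ is bounded independently of $\eps$. Choosing $\eta'$ and $1-\rho$ small and undoing the time scaling proves \eqref{eq:integral}. For $\beta(t)=Ke^{-\sigma t}$, use $g_0(t)\geq\sigma t-\ln(K+1)$ for $t\leq\ln(1/\eps)/\sigma$.
\end{proof}

\section*{B. The linear design}
By Proposition~\ref{prop:c}, we can choose $\sigma'>\sigma$ and $c''$ with $c':=c(A,\sigma')<c''<c_+$. In this part, $\lambda_i$, $E_i$, $E$, $n_i$, $q_i$, $\omega_i$ and $\psi$ refer to $\sigma'$. If $E=\{0\}$, the checksums and Lemma~\ref{lem:hash} are omitted. We use coordinates adapted to the $E_i$ and $\ker\Pi$. The inner product and the maximum norm $\|\cdot\|$ are taken in these coordinates.

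Choose an integer $Q>6$ such that
\[
1+\eta:=\frac{c''\ln(Q/6)}{c'\ln Q}>1.
\]
Then choose $h$ such that
\begin{equation}\label{eq:h}
\eta(\sigma'-\sigma)h\geq\ln Q+3,\qquad c''+\frac{n_y+1}h<c_+,
\end{equation}
and such that $(\Phi,C)$ is observable. The last condition excludes only a discrete set of values of $h$. Put $\kappa:=hc''/\ln Q$ and $\theta_l:=e^{l/\kappa}$. For a large period $P$, let $\bar l$ be the largest $l$ with $\theta_l\leq hP/\min\psi$.

\begin{lemma}\label{lem:hash}
There is $\tau_0$ such that, for every large $P$, there are vectors $a_{p,l}\in E$, with $p\in\Z/P\Z$ and $0\leq l\leq\bar l$, that have the following property. Let $\tau\in[\tau_0,P]$ be an integer, $p\in\Z/P\Z$ and $y\in E$. If
\begin{equation}\label{eq:tests}
\|\Phi^{-b}y\|\leq1,\qquad\dist\big(\langle a_{p-b,l},\Phi^{-b}y\rangle,\Z\big)\leq1/Q
\end{equation}
for all $0\leq b<\tau$ and all $l$, then $\|y\|\leq e^{-\sigma h\tau}$.
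\end{lemma}
\begin{proof}
Draw all coordinates independently, with those of the $E_i$-component of $a_{p,l}$ uniform on $[-e^{\omega_i\theta_l},e^{\omega_i\theta_l}]$. Fix $p$ and $\tau\geq nQ$, and put $t:=h\tau$. The constants below do not depend on $p$, $\tau$ or $P$. There is $K_1\geq0$ such that
\begin{equation}\label{eq:poly}
\tau^{-K_1}\|y_i\|\leq e^{\lambda_ihb}\|\Phi^{-b}y_i\|\leq\tau^{K_1}\|y_i\|
\end{equation}
for $y_i\in E_i$ and $0\leq b<\tau$. Let $Y_i(b):=t(\sigma'+\lambda_ib/\tau)$. Call $(b,l)$, with $l\geq0$, \emph{usable} if $\omega_i\theta_l\leq Y_i(b)$ for all $i$. This is equivalent to $\theta_l\leq t/\psi(b/\tau)$, and it implies $l\leq\bar l$.

\emph{Discretization.} Suppose that $y$ satisfies \eqref{eq:tests} and $\|y\|>e^{-\sigma t}$. Round $y$ towards zero to a point $\hat y$ of the grid with mesh $\tau^{-K_1-1}e^{-\sigma't}$. For usable $(b,l)$, by \eqref{eq:poly}, this changes the inner product in \eqref{eq:tests} by at most $n/\tau\leq1/Q$. Hence
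\begin{equation}\label{eq:tests2}
\dist\big(\langle a_{p-b,l},\Phi^{-b}\hat y\rangle,\Z\big)\leq2/Q\quad\text{for usable }(b,l).
\end{equation}
The \emph{type} of a grid point consists of the least integers $m_i\geq0$ with $\|\hat y_i\|\leq e^{m_i-\sigma't}$. Put $m:=\sum_in_im_i$ and $m_i':=m_i-1-K_1\ln\tau-\omega_i$. The bound $\|\hat y\|\geq e^{-\sigma t}/2$, the first inequality in \eqref{eq:tests} and \eqref{eq:poly} give
\begin{equation}\label{eq:type}
m\geq(\sigma'-\sigma)t-1,\qquad m_i'\leq Y_i(b)-\omega_i
\end{equation}
for all $i$ and $b<\tau$. Let $B_{p,\tau}$ be the event that some grid point satisfies \eqref{eq:tests2} and \eqref{eq:type}. It suffices to avoid all these events. By \eqref{eq:type}, $m_i=O(\tau)$. There are thus $\tau^{O(1)}$ types, each with at most $e^m\tau^{O(1)}$ grid points.

\emph{One grid point.} Fix a grid point whose type satisfies \eqref{eq:type}. For each $i$ with $m_i'>0$ and each $b$ with $b/\tau\in[q_{i-1},q_i)$, consider the levels with
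\[
Y_i(b)-m_i'\leq\omega_i\theta_l\leq Y_i(b).
\]
They satisfy $l\geq0$ by \eqref{eq:type}, and they are usable because $i$ attains the maximum in $\psi(b/\tau)$. Their number is at least
\[
\kappa\ln\frac{Y_i(b)}{Y_i(b)-m_i'}-1\geq\frac{\kappa m_i'}{Y_i(b)}-1.
\]
By \eqref{eq:c}, the sum of $1/Y_i(b)$ over these $b$ is $n_i/(hc')+O(1/\tau)$. In total, we obtain at least
\[
\frac{\kappa m}{hc'}-\tau-O(\ln\tau)
\]
distinct pairs $(b,l)$.

For each pair, \eqref{eq:poly} and the minimality of $m_i$ give $e^{\omega_i\theta_l}\|\Phi^{-b}\hat y_i\|\geq1$. Conditionally on all but one suitable coordinate of $a_{p-b,l}$, the inner product in \eqref{eq:tests2} is then uniform on an interval of length at least $2$. It passes the test with probability at most $6/Q$. Since $\tau\leq P$, distinct pairs use independent vectors. The grid point therefore satisfies \eqref{eq:tests2} with probability at most $e^{-(1+\eta)m}Q^\tau\tau^{O(1)}$.

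\emph{All windows.} A union bound, \eqref{eq:type} and \eqref{eq:h} give $\mathbb P(B_{p,\tau})\leq\tau^{O(1)}e^{-3\tau}\leq e^{-2\tau}$ for $\tau\geq\tau_0$, if $\tau_0$ is large. The event $B_{p,\tau}$ shares variables with at most $\tau+\tau'$ events of length $\tau'$. For large $\tau_0$,
\[
\prod_{\tau'\geq\tau_0}\big(1-e^{-\tau'}\big)^{\tau+\tau'}\geq e^{-\tau}\qquad\text{for all }\tau\geq\tau_0.
\]
Thus (F3) applies with $x_{B_{p,\tau}}=e^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(ii)]
For small $\eps_1\in(0,1)$, let $P:=\lceil\ln(1/\eps_1)/(\sigma h)\rceil$, and use the vectors of Lemma~\ref{lem:hash}. The constants below do not depend on $\eps_1$.

\emph{Disagreement.} Let $\Delta_1\geq\|\Phi\|$ bound $\|\Pi\delta_j(0)\|$ over all admissible runs. Take an integer $Q_0>\max\{2\Delta_1+2,\|\Phi^{-1}\|+1\}$. Suppose that $\|\Pi\delta_j(k)\|\leq\Delta_1$. Then node $j$ recovers $\lfloor\Pi\chi_1(k)\rfloor$, so $\Pi\chi_1(k)$ is a candidate. Its score is at least $\tau:=\min\{k+1,P\}$, because the last $\tau$ message tuples are genuine. The selected candidate $\zeta$ has at least this score.

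Let $y:=\zeta-\Pi\chi_1(k)$, so that $\|y\|<1$. For $b<\tau$, the vectors $\zeta_b$ and $\Pi\chi_1(k-b)$ have equal checksums and differ by $\Phi^{-b}y$. If $1\leq b<\tau$ and $\|\Phi^{-(b-1)}y\|<1$, then $\|\Phi^{-b}y\|<Q_0-1$. The congruent floors are then equal, and so $\|\Phi^{-b}y\|<1$. This proves the first part of \eqref{eq:tests}, and equality of the remaining checksum entries proves the second.

By Lemma~\ref{lem:hash}, $\|y\|\leq e^{-\sigma h\tau}$ if $\tau\geq\tau_0$. In all cases, \eqref{eq:mismatch} gives $\|\Pi\delta_j(k+1)\|=\|\Phi y\|\leq\Delta_1$, which closes the induction over $k$. On $\ker\Pi$, all eigenvalues of $A$ have real part at most $-\sigma'<-\sigma$. Therefore
\begin{equation}\label{eq:deltabound}
|\delta_j(k)|\leq K_2\big(e^{-\sigma hk}+\eps_1\big),
\end{equation}
whatever the corrections $u(k)$ are.

\emph{Reference error.} Choose $L$ so that $\Phi-LC$ is nilpotent, and a norm $|\cdot|_*$ in which this matrix has norm at most $e^{-\sigma h}/4$. Let $J$ be the least integer with $\eps_1(1+\vartheta)^J\geq\bar Y$, where $\bar Y\geq1$ is chosen below. For scalars $|s|\leq\bar Y$, we have $|\operatorname{fl}(s)-s|\leq\vartheta|s|+\eps_1$. Fix a sufficiently small $\vartheta>0$. As long as all innovations are bounded by $\bar Y$, \eqref{eq:error} and \eqref{eq:deltabound} give
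\[
|e(k+1)|_*\leq\tfrac12e^{-\sigma h}|e(k)|_*+K_3\big(e^{-\sigma hk}+\|\nu\|_\infty+\eps_1\big).
\]
Iterating this inequality yields
\begin{equation}\label{eq:final}
\max_j|\chi_j(k)-x(kh)|\leq K\big(e^{-\sigma hk}+\|\nu\|_\infty+\eps_1\big),
\end{equation}
with $K$ independent of $\bar Y$. For $\|\nu\|_\infty\leq\Delta$, \eqref{eq:final} bounds the innovations in slot $k$ by a constant. Take $\bar Y$ above this constant. By induction, \eqref{eq:final} holds for all $k$. Finally, set $\eps_1:=\eps/K$.

\emph{Rate.} Both $P$ and $J$ are $O(\ln(1/\eps))$, and $\bar l=\kappa\ln P+O(1)$. The logarithm of the number of message tuples is at most
\begin{multline*}
(\bar l+1)\ln Q+n\ln Q_0+\ln P+n_y\ln(2J+3)\\
\leq(hc''+1+n_y)\ln\ln(1/\eps)+O(1).
\end{multline*}
Division by $h$ and \eqref{eq:h} complete the proof.
\end{proof}

\section*{C. The nonlinear design}
\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}(ii)]
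Take $h$ larger than all times $t_i$ in Assumption~\ref{ass:obs}, and rescale so that $h=1$. Let $\Lambda\geq1$ be a Lipschitz constant of $f_p$ on $\X\times\{|v|\leq\Delta\}$. For levels $l=0,\ldots,\bar l$, put $\mu_l:=e^{-(\Lambda+2\sigma)2^{l+1}}$.

Node $1$ keeps a counter modulo $2^{\bar l}$ and raises flag $l$ whenever the counter is divisible by $2^l$. If flag $l$ is raised in slot $k$, every sensor rounds its samples at the times $k+t_i$ to precision $\mu_l$. The samples are bounded, so this takes $O(2^l)$ bits. The sensor overwrites its $l$-th register with these bits and sends them in equal blocks in slots $k+1,\ldots,k+2^l$. Each level costs $O(1)$ per slot, so $R=O(\bar l+1)$.

The remote observer stores $\chi_0\in\X$ and the last $2^{\bar l+1}$ message tuples. We take $d_0:=|\chi_0-x|$ and $d_j:=0$ for the sensors. At an integer time $t$, it looks for the slot $k\in[t-2^{l+1},t-2^l)$ that carries flag $l$. It picks a point of $\X$ that best fits the corresponding samples and propagates it by $\varphi^{t-k}$ to obtain $\xi_l$. If there is not exactly one such slot, $\xi_l$ is a fixed point of $\X$.

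If $t\geq2^{l+1}$, all data used for $\xi_l$ are genuine. Assumption~\ref{ass:obs} and Gr\"onwall's inequality then give
\[
|\xi_l-x(t)|\leq K_1e^{\Lambda2^{l+1}}\big(\mu_l+\|\nu\|_\infty\big).
\]
Call $l$ \emph{valid} if $t\geq2^{l+1}$ and $\|\nu\|_\infty\leq\mu_l$. The valid levels form an initial segment, and they satisfy $|\xi_l-x(t)|\leq2r_l$, where $r_l:=K_1e^{-\sigma2^{l+2}}$.

The observer does not know which levels are valid, so we use a selection rule of Lepskii type \cite{Lepskii}. Let $\chi_0(t):=\xi_l$ for the largest $l\leq\bar l$ such that $|\xi_{i+1}-\xi_i|\leq4r_i$ for all $i<l$. If $l_*$ is the largest valid level, the selected level is at least $l_*$, and
\[
|\chi_0(t)-x(t)|\leq2r_{l_*}+4\sum_{i\geq l_*}r_i\leq K_2e^{-\sigma2^{l_*+2}}.
\]
Let $\bar l$ be the least level with $K_2e^{-\sigma2^{\bar l+2}}\leq\eps$, so that $\bar l=O(\ln\ln(1/\eps))$. One of three cases occurs: $l_*=\bar l$, or $t<2^{l_*+2}$, or $\|\nu\|_\infty>\mu_{l_*+1}$. The error is then at most $\eps$, $K_2e^{-\sigma t}$ or $K_2\|\nu\|_\infty^{\sigma/(\Lambda+2\sigma)}$, respectively. If no level is valid, then $t<2$ or $\|\nu\|_\infty>\mu_0$, and the error is at most the diameter of $\X$. Enlarging the constant proves the claim, with $\gamma(s)=Ks^{\sigma/(\Lambda+2\sigma)}$.
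\end{proof}

\end{document}
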